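\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}

\title{PCF Learned Sort Revisited: a Short Proof of the\\ $\bigO(n\log\log n)$ Expected Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Learned Sort orders an array with the help of a model of its distribution.
Sato and Matsui showed that their Piecewise Constant Function (PCF) Learned Sort takes $\bigO(n\log\log n)$ expected time when the keys are drawn independently from a density bounded away from zero and infinity.
We give a short, self-contained proof of this theorem.
We fix the input and charge the cost of oversized buckets to the cells of a single grid.
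The input distribution enters only in the last step, so we never need the distribution of a recursive subproblem or the probability that bucketing fails.
The same proof covers every bounded density with bounded support, as well as the normal and exponential distributions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sorting can take less than $n\log n$ time when the value of a key says something about its rank.
Learned Sort~\citep{kraska2019,kristo2020} exploits this by fitting a model of the cumulative distribution function (CDF) to a sample and using the model to distribute the keys into buckets.

\citet{sato2025} gave a complexity guarantee for such an algorithm, PCF Learned Sort.
Their main theorem (Theorem~3.6 in their paper) states that its expected complexity is $\bigO(n\log\log n)$ if the keys are independent and their density satisfies $0<\sigma_1\le f\le\sigma_2<\infty$.
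Their proof bounds the probability of an oversized bucket under every restriction of $f$ to an interval, and then carries this bound through the recursion by induction.
It is the only earlier proof that we know of.

We prove the theorem, for the same algorithm and parameters, by a charging argument.
Cut the domain into $n$ equal cells.
If a key of an oversized bucket lies in a crowded cell, its sorting cost is proportional to at most the logarithm of the number of keys in that cell, which is constant on average.
The other keys of oversized buckets are few, unless the current subproblem spans many cells.
Subproblems at the same depth occupy disjoint intervals, so their spans add up to at most $n$ cells.

The lower bound $\sigma_1$ serves only to bound the length of the domain.
We therefore obtain, with no further work, the guarantee for densities that vanish on part of a bounded domain, a case left open by \citet{sato2025}.

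Section~\ref{sec:related} credits the ideas that we use.
Section~\ref{sec:methods} describes the algorithm and derives the theorem from two lemmas, whose proofs are in Appendices~\ref{app:recursion} and~\ref{app:sparse}.
Section~\ref{sec:discussion} compares the two proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The algorithm we analyze is a Learned Sort (Section~\ref{sec:rel-learned}).
Our proof borrows from the analysis of classical sorts (Section~\ref{sec:rel-classical}) and of search structures (Section~\ref{sec:rel-index}), but it does not assume any result from these works.

\subsection{Learned Sort}
\label{sec:rel-learned}

The algorithm, the theorem, and the observation that the recursion has depth $\bigO(\log\log n)$ are due to \citet{sato2025}.
\citet{zeighami2024} independently obtained an $\bigO(n\log\log n)$ expected bound for a different Learned Sort.
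Their analysis rests on exponential tail bounds for the error of the learned CDF.

\subsection{Sample Sort and Bucket Sort}
\label{sec:rel-classical}

A random sample is unlikely to miss a long run of consecutive keys.
This is the standard reason why sample sort produces balanced buckets~\citep{frazer1970,axtmann2022}, and it is the only property of the sample that we use.
The sum $\sum_j\log N(x_j)$ in our Theorem~\ref{thm:fixed} is also classical.
It measures the cost of distributing the keys into equal cells and sorting each cell by comparisons, whose average was studied by \citet{devroye1981}.

\subsection{Interpolation Search and Learned Index}
\label{sec:rel-index}

\citet{demaine2004} analyzed a variant of interpolation search through a deterministic measure of the input, and we follow this approach.
The closest technique to ours is that of \citet{croquevielle2024}, who studied a one-level piecewise constant Learned Index.
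They compared its data-dependent bins with a fixed grid and applied Jensen's inequality, and they needed no lower bound on the density.
Our contribution is the charging scheme that lets one grid account for the oversized buckets at all levels of a recursion.

\section{Methods}
\label{sec:methods}

Section~\ref{sec:setup} recalls the algorithm.
Section~\ref{sec:framework} states two lemmas about a fixed input, and Section~\ref{sec:theorems} combines them.

\subsection{Notation and Setup}
\label{sec:setup}

The input is $\bm{x}=(x_1,\dots,x_n)\in\mathbb{R}^n$ with $n\ge3$, and its extreme values are $x_{\min}$ and $x_{\max}$.
Arithmetic, floors, comparisons, memory accesses, and drawing a random index take constant time.
Logarithms are natural unless a base is shown.

The algorithm uses a constant threshold $\tau\ge1$ and a \emph{standard sort}, whose expected cost on any array of length $s\ge1$ is $\bigO(1+s\log s)$.
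Appendix~\ref{app:average} shows that, for independent keys, it suffices to have this bound on average over input orders.
Hidden constants depend only on $\tau$ and the standard sort, unless we say otherwise.

\paragraph{Algorithm description.}
Consider a call of PCF Learned Sort on an array $\bm{v}$ of $m$ keys.
If $m<\tau$, it runs the standard sort.
Otherwise it is a \emph{bucketing call}.
It sets $k=\lfloor m^{3/4}\rfloor$, the common value of the parameters $\alpha,\beta,\gamma,\delta$ of \citet{sato2025}, and proceeds as follows.
\begin{enumerate}
\item Assign each key $x$ to the \emph{bin} $i(x)=\lfloor k(x-v_{\min})/(v_{\max}-v_{\min})\rfloor+1$. If all keys are equal, take $i(x)=1$.
\item Draw a fresh uniform sample of $k$ keys of $\bm{v}$, with or without replacement. Let $b_i$ be the number of samples in bins $1,\dots,i$. The CDF model is $\tilde F(x)=b_{i(x)}/k$.
\item Append each key $x$ to the \emph{bucket} with ID $\lfloor k\tilde F(x)\rfloor+1=b_{i(x)}+1$.
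\item A bucket \emph{fails} if it has at least $k$ keys. Sort the failed buckets with the standard sort and the others recursively, and concatenate the $k+1$ results.
\end{enumerate}
Apart from sorting the buckets, these steps take $\bigO(m)$ time.

\subsection{Charging Framework}
\label{sec:framework}

Fix the input $\bm{x}$ and a length $h>0$.
Divide the real line into \emph{cells} $[\ell h,(\ell+1)h)$, $\ell\in\mathbb{Z}$.
The cells exist only in the analysis, and they are the same for every call.
Let $N(x)$ be the number of keys of the whole input that lie in the cell of $x$.
The \emph{span} of a bucketing call on $\bm{v}$ and the span of the input are
\[
w=\frac{v_{\max}-v_{\min}}{h},\qquad W=\frac{x_{\max}-x_{\min}}{h}.
\]

\paragraph{Cost of the recursion.}
The first lemma leaves only the failed buckets to be paid for.

\begin{lemma}
\label{lem:recursion}
In every execution, the sum of $m+w$ over all bucketing calls is $\bigO((n+W)\log\log n)$.
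All work other than sorting failed buckets costs $\bigO(n\log\log n)$.
\end{lemma}

The reason is that there are $\bigO(\log\log n)$ depths, and calls at one depth occupy disjoint intervals.
Appendix~\ref{app:recursion} gives the proof.

\paragraph{Cost of failed buckets.}
In a bucketing call with $m$ keys, put $t=m/k$, so that $m^{1/4}\le t\le2m^{1/4}$.
A key $x$ of this call is \emph{sparse} if $N(x)\le t$, and \emph{crowded} otherwise.

\begin{lemma}
\label{lem:sparse}
Fix a bucketing call with $m$ keys and span $w$.
Let $Z$ be the number of sparse keys in its failed buckets.
Then $\E[Z]\log m=\bigO(m+w)$, where the expectation is over the sample of this call.
\end{lemma}

The reason is that a bucket consists of one bin followed by a run of unsampled keys.
The bin meets at most $w/k+2$ cells, and the run is short in expectation.
Appendix~\ref{app:sparse} gives the proof.

\subsection{Complexity of PCF Learned Sort}
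\label{sec:theorems}

The two lemmas give a bound that assumes nothing about the input.

\begin{theorem}
\label{thm:fixed}
For every fixed input $\bm{x}$ and every $h>0$, the expected complexity of PCF Learned Sort is
\[
\bigO\Bigl((n+W)\log\log n+\sum_{j=1}^n\log N(x_j)\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:recursion}, it suffices to consider the failed buckets.
Sorting a failed bucket of a call with $m$ keys has expected cost $\bigO(1+\log m)$ per key, and each input key enters at most one failed bucket.
A crowded key has $N(x)>m^{1/4}$, and hence $\log m<4\log N(x)$.
Given all the buckets, the expected cost of sorting the failed ones is therefore
\begin{equation}
\label{eq:charge}
\bigO\Bigl(n+\sum_{j=1}^n\log N(x_j)+\sum_{\text{bucketing calls}}Z\log m\Bigr).
\end{equation}
The calls at a given depth are determined by the samples drawn at smaller depths.
Conditioning on those samples, we apply Lemma~\ref{lem:sparse} to each of these calls.
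Summing over the depths, the last sum in~\eqref{eq:charge} has expectation $\bigO(\E\sum(m+w))$, which is $\bigO((n+W)\log\log n)$ by Lemma~\ref{lem:recursion}.
\end{proof}

We now average over the input.
The last assertion below is the main theorem of \citet{sato2025}.

\begin{theorem}
\label{thm:main}
Let $x_1,\dots,x_n$ be drawn independently from a density $f\le\sigma_2$, and suppose that $\E[x_{\max}-x_{\min}]\le L<\infty$.
Then the expected complexity of PCF Learned Sort is
\[
\bigO\bigl(n\log\log n+n\log(1+\sigma_2L)\bigr).
\]
In particular, if $f$ is a density on an interval $\mathcal{D}$ and $0<\sigma_1\le f\le\sigma_2<\infty$ there, then the expected complexity is $\bigO(n\log\log n)$ for fixed $\sigma_2/\sigma_1$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:fixed} with $h=L/n$, so that $\E[W]\le n$.
Given $x_j$, each other key falls in the cell of $x_j$ with probability at most $\sigma_2h$.
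Thus $\E[N(x_j)]\le1+\sigma_2L$, and Jensen's inequality gives $\E[\log N(x_j)]\le\log(1+\sigma_2L)$.
For the last assertion, $1=\int_{\mathcal{D}}f\ge\sigma_1|\mathcal{D}|$, so we may take $L=1/\sigma_1$.
\end{proof}

\paragraph{Other distributions.}
For a bounded density with bounded support, we take $L$ to be the diameter of the support and obtain $\bigO(n\log\log n)$.
If $f$ is bounded and $\E[e^{\lambda|x_1|}]<\infty$ for some $\lambda>0$, Jensen's inequality gives
\[
\E\bigl[\max_j|x_j|\bigr]\le\lambda^{-1}\log\bigl(n\,\E[e^{\lambda|x_1|}]\bigr).
\]
We may then take $L=\bigO(\log n)$, and the expected complexity is again $\bigO(n\log\log n)$.
In both cases the constant depends on $f$.
The second case includes the normal and exponential distributions, which \citet{sato2025} tested experimentally but which their theorem excludes.

\paragraph{Worst-case complexity.}
Suppose that the standard sort has worst-case cost $\bigO(sU(s))$, with $U$ non-decreasing.
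The failed buckets are disjoint, so Lemma~\ref{lem:recursion} gives the worst-case bound $\bigO(nU(n)+n\log\log n)$.
This is Theorem~3.5 of \citet{sato2025}, obtained by the argument that they sketch for it.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with \citet{sato2025}.}
The original proof first gives, for each rank, a condition under which the key of that rank lands in a small bucket.
It then estimates the numbers of keys near order statistics, and applies the Chernoff and Markov inequalities to bound the probability of a failure.
Finally, it solves a recurrence in which each bucket is treated as an independent sample from $f$ restricted to an interval.
This last step is delicate, because the boundaries of a bucket depend on sampled keys that remain in the array.

Our proof needs none of these steps.
Its probabilistic content is one union bound for unsampled runs and the expected number of keys in a cell.
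It also shows that the ratio $\sigma_2/\sigma_1$ contributes only an additive $\bigO(n\log(1+\sigma_2/\sigma_1))$.

\paragraph{The domain.}
The original proof applies a lemma about intervals $\mathcal{I}\subseteq\mathcal{D}$ to the whole input, so it takes $\mathcal{D}$ to be an interval.
Theorem~\ref{thm:main} covers this case and every other bounded domain.
Some restriction of this kind is necessary.
Let $f=1$ on $\bigcup_{j\ge1}[2^j,2^j+2^{-j}]$, so that each key is at least $n$ with probability at least $1/n$.
With probability at least $1-1/e-o(1)$, some key is at least $n$ and at least $n/3$ keys lie in $[2,2.5]$.
For large $n$, the latter keys then share the first bin of the first call, and their bucket fails.
With MergeSort as the standard sort, the expected cost is $\Omega(n\log n)$.

\paragraph{Limitations.}
We bound the total cost of failures and not their probability.
We therefore do not recover the failure bound that \citet{sato2025} give for general $\alpha,\beta,\gamma,\delta$, which is useful for tuning these parameters.
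We also do not revisit their variant for quantized keys.

\section{Conclusion}
\label{sec:conclusion}

We proved the $\bigO(n\log\log n)$ expected complexity of PCF Learned Sort by charging each key of a failed bucket either to its own cell or to the size and span of its call.
The argument applies to each input separately, and it extends the guarantee to a wider class of distributions.

\appendix

\section{Proofs}

Appendices~\ref{app:recursion} and~\ref{app:sparse} complete the proof of Theorem~\ref{thm:main}.
Appendix~\ref{app:average} weakens the assumption on the standard sort.

\subsection{Proof of Lemma~\ref{lem:recursion}}
\label{app:recursion}

\begin{proof}
A call with $m$ keys recurses only on buckets with fewer than $m^{3/4}$ keys.
A call at depth $d$ thus has at most $n^{(3/4)^d}$ keys, which is at most $2$ once $d\ge\log_{4/3}\log_2n$.
Such a call recurses only on empty buckets, so there are $\bigO(\log\log n)$ depths.

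The bucket ID is a non-decreasing function of the key.
Hence the intervals $[v_{\min},v_{\max}]$ of the bucketing calls at one depth are disjoint, and these calls satisfy $\sum m\le n$ and $\sum w\le W$.
This proves the first claim.
The second follows because each bucketing call does $\bigO(m)$ work, including constant work for each of its at most $k+1$ buckets with fewer than $\tau$ keys.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
\label{app:sparse}

\begin{proof}
We may assume $m\ge2$.
List the keys of the call in sorted order, breaking ties in a fixed way.
Let $R$ be the length of the longest run of consecutive unsampled keys in this list.
A given set of $r\le m$ keys avoids the sample with probability at most $(1-r/m)^k\le e^{-r/t}$, with or without replacement.
A union bound gives $\Pr[R\ge r]\le me^{-r/t}$ for every positive integer $r$.
Taking $r=\lceil2t\log m\rceil$ and using $R\le m$, we get
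\[
\E[R]\le r+1=\bigO(t\log m).
\]

Consider a failed bucket, and let $x$ be its smallest key.
A sampled key $y$ with $i(y)>i(x)$ has $b_{i(y)}>b_{i(x)}$, so it lies in another bucket.
The keys of the bucket outside bin $i(x)$ are therefore unsampled.
They are consecutive in the list, because bin and bucket IDs are non-decreasing, so there are at most $R$ of them.
Bin $i(x)$ lies in an interval of length $hw/k$.
It thus meets at most $w/k+2$ cells, and each cell holds at most $t$ sparse keys.

At most $m/k=t$ buckets fail, so
\[
Z\le t\Bigl(R+t\Bigl(\frac{w}{k}+2\Bigr)\Bigr).
\]
Since $t=\Theta(m^{1/4})$ and $k=\Theta(m^{3/4})$,
\[
\E[Z]\log m=\bigO\bigl(m^{1/2}\log^2m+w\,m^{-1/4}\log m\bigr)=\bigO(m+w).\qedhere
\]
\end{proof}

\subsection{Standard Sorts with an Average-Case Guarantee}
\label{app:average}

Theorem~\ref{thm:main} also holds if the standard sort costs $\bigO(1+s\log s)$ only on average over the orders of $s$ distinct keys, as QuickSort with a fixed pivot position does.

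Condition on the set of input keys, which are almost surely distinct.
Their order in $\bm{x}$ is then uniformly random.
Whatever this order is, each call samples uniformly from its set of keys, and the key sets of its buckets depend only on that set and the sample.
The tree of key sets produced by the recursion is therefore independent of the input order.
Appending preserves relative order, so, given this tree, each failed bucket is in uniformly random order.
Hence~\eqref{eq:charge} still bounds the expected cost of the failed buckets given the tree, and the rest of the proof is unchanged.

\end{document}
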